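# A Short Proof of Finitary Reconstruction in the Weak Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Adams and Nobel showed that a measure preserving transformation $T$ of a complete separable metric space can be estimated, consistently in the weak topology, from the initial segments of any reconstruction sequence for $T$. Their theorem assumes that the invariant measure has a density between $1/M$ and $M$ with respect to a non-atomic probability measure $\mu_0$, where $\mu_0$ and $M$ are known. This paper gives a short and elementary proof. The estimate is a measure preserving system whose one-step statistics nearly minimize a distance to those of the data. Consistency follows from the triangle inequality and the approximation of Borel sets by a countable algebra. Neither completeness of the space nor non-atomicity of $\mu_0$ is needed. When $\mu_0$ is Lebesgue measure on $[0,1)$, the estimates can be found by linear programming.

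## 1 Introduction

Let $(X,d)$ be a separable metric space with Borel $\sigma$-field $\mathcal B$, and let $T:X\to X$ be a Borel map preserving a probability measure $\mu$. An observer is shown the points of an orbit of $T$ one at a time, and after each observation must propose a transformation $\hat T_n$. The proposals converge to $T$ in the *weak topology* if $\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0$ for all $A\in\mathcal B$. Adams and Nobel [1] proved that this can be achieved when $\mu$ is bounded above and below by known multiples of a known measure. They require no continuity of $T$, and no rate of convergence for averages along the orbit.

The proof in [1] first establishes an interpolation theorem for bounded functions, using histograms whose resolution is selected from the data. This theorem is applied to estimate the preimages of the cells in each of a sequence of partitions. The estimated preimages are assembled into maps by means of the isomorphism theorem for measure spaces, and a second selection rule chooses among these maps.

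None of these steps is needed if one searches among measure preserving systems from the outset. The true system is a competitor in the search, so a system that fits the data nearly best must reproduce the limiting frequencies of the data. As the selected system preserves a measure comparable to $\mu$, its preimages of small sets are small. This is enough to pass from the frequencies to arbitrary Borel sets.

### 1.1 Statement of Principal Result

The terminology is that of [1]. Write $\partial U$ for the boundary of a set $U\subseteq X$.

**Definition:** Let $T$ preserve $\mu$. Call $\mathbf x=x_1,x_2,\ldots\in X$ a *reconstruction sequence* for $T$ if
$$
\frac1n\sum_{i=1}^n I\{x_i\in U\}\,I\{x_{i+1}\in V\}\ \to\ \mu(U\cap T^{-1}V) \tag{1}
$$
whenever $U,V\in\mathcal B$ have $\mu$-null boundaries.

A *finitary reconstruction scheme* consists of measurable maps $T_n:X^{n+1}\to X$, $n\ge1$. Its $n$'th estimate is $\hat T_n(\cdot)=T_n(\cdot\,;x_1,\ldots,x_n)$. For a Borel probability measure $\mu_0$ and a constant $M\ge1$, let $\mathcal D(\mu_0,M)$ be the set of Borel measures $\nu$ such that
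$$
M^{-1}\mu_0(B)\ \le\ \nu(B)\ \le\ M\mu_0(B)\qquad\text{for all }B\in\mathcal B. \tag{2}
$$
Equivalently, $1/M\le d\nu/d\mu_0\le M$.

**Theorem 1** *Let $\mu_0$ be a Borel probability measure on a separable metric space $X$, and let $M\ge1$. There is a finitary reconstruction scheme with the following property. If $\mu\in\mathcal D(\mu_0,M)$, $T$ preserves $\mu$, and $\mathbf x$ is a reconstruction sequence for $T$, then*
$$
\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0\qquad\text{for all }A\in\mathcal B.
$$
*Moreover, each estimate $\hat T_n$ preserves a measure in $\mathcal D(\mu_0,M)$.*

This contains Theorem 1 of [1], in which $X$ is complete and $\mu_0$ is non-atomic. As in that paper, $T$ need not be ergodic or invertible. The last assertion is a by-product of the method. For $M=1$ it says that the estimates, like $T$, preserve $\mu_0$.

The ideas behind the proof are classical. The scheme is an instance of the minimum distance method of Wolfowitz [8]. Its criterion is a weighted sum over a countable family of events, modeled on the distributional distance of Gray [3], whose empirical version has been applied extensively to ergodic time series by Ryabko [7]. The last step of the proof adapts the fact, found in Halmos [4], that the weak and strong operator topologies agree on measure preserving transformations. A related principle for measures carried by graphs is familiar in optimal transport; see, for example, García Trillos and Sen [2, Lemma C.1]. Recently Huang, Botvinick-Greenhouse and Yang [5] have fitted parametrized vector fields by matching transition statistics.

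What is offered here is the observation that minimum distance fitting over *all* admissible measure preserving systems proves the theorem of [1] directly. The survey of McGoff, Mukherjee and Pillai [6] presents that theorem by way of the histogram method, and I know of no other earlier proof. No result from the works cited is used below.

### 1.2 Summary

The estimates are defined in Section 2, and their consistency is proved in Section 3. Section 4, which is not needed for Theorem 1, shows how to compute them on the unit interval.

## 2 Minimum Distance Estimates

The data will be examined through a countable family of test sets, supplied by the following standard lemma.

**Lemma 1** *There is a countable algebra $\mathcal A\subseteq\mathcal B$ such that*

(a) *$\mu_0(\partial U)=0$ for each $U\in\mathcal A$;*

(b) *for each $B\in\mathcal B$ and $\epsilon>0$, some $U\in\mathcal A$ satisfies $\mu_0(B\,\Delta\,U)<\epsilon$.*

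**Proof:** Only countably many spheres about a given point can have positive measure. Thus for each $u$ in a countable dense set and each $k\ge1$, one may choose an open ball with center $u$, radius in $(1/k,2/k)$, and $\mu_0$-null boundary. These balls form a countable base for $X$. Let $\mathcal A$ be the algebra they generate. The sets with null boundary form an algebra, which gives (a). The Borel sets that can be approximated as in (b) form a $\sigma$-field containing the base, which gives (b). $\Box$

### 2.1 The Reconstruction Scheme

Let $\Theta$ be the set of pairs $(\nu,S)$ in which $\nu\in\mathcal D(\mu_0,M)$ and $S:X\to X$ is a Borel map preserving $\nu$. It is non-empty, as it contains $(\mu_0,\mathrm{id})$. List the elements of $\mathcal A\times\mathcal A$ as $(U_1,V_1),(U_2,V_2),\ldots$, with repetitions allowed.

Given $x_1,\ldots,x_n$, define the frequencies
$$
F_n(U,V)=\frac1n\sum_{i=1}^{n-1}\bigl|\,I\{x_i\in U\}-I\{x_{i+1}\in V\}\,\bigr| ,
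$$
and measure the fit of a pair $(\nu,S)\in\Theta$ by
$$
L_n(\nu,S)=\sum_{j=1}^n2^{-j}\,\bigl|\,F_n(U_j,V_j)-\nu(U_j\,\Delta\,S^{-1}V_j)\,\bigr| .
$$
The function $L_n$ depends on the data only through the vector $(F_n(U_j,V_j))_{j\le n}$, which takes finitely many values. For each of these values fix, once and for all, a pair $(\nu_n,S_n)\in\Theta$ such that
$$
L_n(\nu_n,S_n)\ \le\ \inf_{\Theta}L_n+\frac1n . \tag{3}
$$

**Definition:** The estimate based on $x_1,\ldots,x_n$ is $\hat T_n=S_n$. That is, $T_n(x;x_1,\ldots,x_n)=S_n(x)$.

The values of the frequency vector divide $X^n$ into finitely many Borel sets, on each of which $S_n$ is one fixed Borel map. Hence $T_n$ is measurable. The scheme makes no reference to $\mu$ or $T$, and $\hat T_n$ preserves $\nu_n\in\mathcal D(\mu_0,M)$ by construction.

## 3 Proof of Theorem 1

Let $(\mu,T)\in\Theta$, and let $\mathbf x$ be a reconstruction sequence for $T$.

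**Claim 1:** For all $U,V\in\mathcal A$, $\ \nu_n(U\,\Delta\,S_n^{-1}V)\to\mu(U\,\Delta\,T^{-1}V)$.

**Proof:** Sets in $\mathcal A$ have $\mu$-null boundaries, by Lemma 1(a) and (2). Apply (1) to $(U,V^c)$ and to $(U^c,V)$, and add. As omitting the $n$'th term changes the resulting average by at most $1/n$,
$$
F_n(U,V)\ \to\ \mu(U\,\Delta\,T^{-1}V). \tag{4}
$$
Thus the $j$'th term of $L_n(\mu,T)$ tends to zero for each $j$. This term is at most $2^{-j}M$, so $L_n(\mu,T)\to0$ by dominated convergence. If $(U,V)=(U_j,V_j)$ and $n\ge j$, then (3) gives
$$
\bigl|F_n(U,V)-\nu_n(U\,\Delta\,S_n^{-1}V)\bigr|\ \le\ 2^jL_n(\nu_n,S_n)\ \le\ 2^j\Bigl(L_n(\mu,T)+\frac1n\Bigr)\ \to\ 0 .
$$
Together with (4), this proves the claim. $\Box$

**Claim 2:** For all $A\in\mathcal B$, $\ \nu_n(T^{-1}A\,\Delta\,S_n^{-1}A)\to0$.

**Proof:** Fix $\epsilon>0$. By Lemma 1(b) there are $U,V\in\mathcal A$ with $\mu_0(U\,\Delta\,T^{-1}A)<\epsilon$ and $\mu_0(V\,\Delta\,A)<\epsilon$. The triangle inequality, the invariance of $\nu_n$ under $S_n$, and (2) yield
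$$
\begin{aligned}
\nu_n(T^{-1}A\,\Delta\,S_n^{-1}A)&\le\nu_n(T^{-1}A\,\Delta\,U)+\nu_n(U\,\Delta\,S_n^{-1}V)+\nu_n(V\,\Delta\,A)\\
&\le\nu_n(U\,\Delta\,S_n^{-1}V)+2M\epsilon .
\end{aligned}
$$
By Claim 1, the first term on the last line converges to $\mu(U\,\Delta\,T^{-1}V)$. Since $T$ preserves $\mu$,
$$
\mu(U\,\Delta\,T^{-1}V)\ \le\ \mu(U\,\Delta\,T^{-1}A)+\mu(A\,\Delta\,V)\ \le\ 2M\epsilon .
$$
Therefore $\limsup_n\nu_n(T^{-1}A\,\Delta\,S_n^{-1}A)\le4M\epsilon$, and $\epsilon$ was arbitrary. $\Box$

Finally, (2) gives $\mu\le M\mu_0\le M^2\nu_n$. Hence $\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0$ by Claim 2, and Theorem 1 is proved. $\Box$

**Remark:** The argument is unchanged if $\Theta$ is replaced by any non-empty subfamily $\Theta'$, and it then gives consistency whenever $(\mu,T)\in\Theta'$. For example, if the true system is known to be ergodic, or invertible, then the estimates may be required to have the same property.

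## 4 Estimates on the Unit Interval

The definition (3) involves an infinite dimensional family, but the criterion sees only finitely many numbers attached to each of its members. In the basic example this makes the scheme explicit. Let $X=[0,1)$, let $\mu_0$ be Lebesgue measure $\lambda$, and let $\mathcal A$ consist of the finite unions of half-open dyadic intervals. This algebra has properties (a) and (b) of Lemma 1.

**Proposition 1** *In this setting, an exact minimizer $(\nu_n,S_n)$ of $L_n$ over $\Theta$ can be obtained from a finite linear program, with $S_n$ a piecewise affine bijection of $[0,1)$. If $M=1$, then $S_n$ is an exchange of finitely many intervals.*

**Proof:** Partition $[0,1)$ into dyadic intervals $C_1,\ldots,C_m$ of length $1/m$, so fine that $U_j$ and $V_j$ are unions of cells for all $j\le n$. To $(\nu,S)\in\Theta$ associate the matrix $p_{ab}=\nu(C_a\cap S^{-1}C_b)$. It lies in the compact polytope $P$ defined by
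$$
p_{ab}\ge0,\qquad \frac1{Mm}\ \le\ \sum_bp_{ab}=\sum_bp_{ba}\ \le\ \frac Mm\qquad(1\le a,b\le m).
$$
For $j\le n$, the number $\nu(U_j\,\Delta\,S^{-1}V_j)$ is the sum of those $p_{ab}$ for which exactly one of the inclusions $C_a\subseteq U_j$, $C_b\subseteq V_j$ holds. Thus $L_n$ is a positive combination of absolute values of affine functions of $p$, and minimizing it over $P$ is a linear program.

It remains to realize each $p\in P$ by a member of $\Theta$, which is done by the usual cutting construction. Let $\nu$ have constant density $m\sum_bp_{ab}$ on $C_a$, so that $\nu\in\mathcal D(\lambda,M)$. Cut each $C_a$ into half-open intervals $I_{a1},\ldots,I_{am}$ with $\nu(I_{ab})=p_{ab}$. As row and column sums agree, each $C_b$ can also be cut into half-open intervals $J_{1b},\ldots,J_{mb}$ with $\nu(J_{ab})=p_{ab}$. Both intervals are empty when $p_{ab}=0$. Otherwise let $S$ map $I_{ab}$ onto $J_{ab}$ by an increasing affine map.

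The two intervals have equal mass and $\nu$ is uniform on each, so $S$ is a $\nu$-preserving bijection, and its matrix is $p$. If $M=1$, then $\nu=\lambda$ and each affine piece is a translation. $\Box$

## References

[1] T.M. Adams and A.B. Nobel, *Finitary reconstruction of a measure preserving transformation.* Israel Journal of Mathematics 126 (2001), 309–326.

[2] N. García Trillos and B. Sen, *A new perspective on denoising based on optimal transport.* arXiv:2312.08135 (2023).

[3] R.M. Gray, *Probability, Random Processes, and Ergodic Properties.* Springer, New York (1988).

[4] P.R. Halmos, *Lectures on Ergodic Theory.* Mathematical Society of Japan, Tokyo (1956).

[5] Y. Huang, J. Botvinick-Greenhouse and Y. Yang, *Data-adaptive learning of dynamical systems by matching transfer operators and invariant measures.* arXiv:2607.00391 (2026).

[6] K. McGoff, S. Mukherjee and N. Pillai, *Statistical inference for dynamical systems: a review.* Statistics Surveys 9 (2015), 209–252.

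[7] D. Ryabko, *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer (2019); arXiv:1904.00173.

[8] J. Wolfowitz, *The minimum distance method.* Annals of Mathematical Statistics 28 (1957), 75–88.
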